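# Worst case attacks against group decoders of traitor tracing codes with disclosed time-sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simple decoder of a probabilistic traitor tracing code scores single users, whereas the joint decoder scores groups as large as the collusion size $c$. We ask how large the groups must be when the colluders know the time-sharing sequence (the Class-D of Furon and Pérez-Freire). The code symbols are independent given this sequence, and the colluders output one of their own symbols. Rates and capacities for groups of size $t$ are defined by the mutual information $t^{-1}I(Y;X_1,\dots,X_t|P)$.

For a binary code with bias $p\le 1/2$, the colluders can make the pirated symbol independent of any $t$ of their symbols if $t<2cp-6(cp)^{1/3}$, and they cannot if $t\ge 2\lceil cp\rceil-1$. The binary capacity is $(\Theta(t/c))^c$.

For alphabets of size $q$ with $c/q\to\ell\in(0,\infty)$, and $\ell$ outside a discrete set of thresholds, there is an odd integer $k$ such that the capacity is $e^{-\Theta(c)}$ for $t<k$ and $\Theta(t^{k-1}/c^k)$ for all $k\le t\le c$. The thresholds are the sifting limits of a model sieve of Selberg. For instance, if $1<\ell<2$, single users and pairs give an exponentially small capacity, while triples give a capacity of order $c^{-3}$.

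## I. Introduction

This article is about the decoding of traitor tracing codes, also called fingerprinting codes. A distributor hides a different sequence of $m$ symbols in each of $n$ copies of a content. Then $c$ users mix their copies, and the distributor must identify at least one of them from the pirated sequence. In the code of Tardos [1], the symbols at index $i$ are drawn with a bias $p_i$, and the time-sharing sequence $(p_1,\dots,p_m)$ is secret.

Moulin [2] distinguished the simple decoder, which computes $n$ scores, from the joint decoder, which computes about $n^c$. While the time-sharing sequence is secret, this choice does not affect the order of magnitude of the best binary rate: it is $c^{-2}$ for both [3], [4].

Furon and Pérez-Freire [5] also considered colluders who have learnt the time-sharing sequence, and called them Class-D. The two decoders then behave very differently. The joint decoder has a positive rate for every $p\in(0,1)$, and its capacity is $1/(c2^{c-1})$ bits. For $c\ge3$, the rate of the simple decoder can be cancelled on a whole interval $[\eta_c,1-\eta_c]$, where $c\eta_c\to1$.

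Between these extremes lie the decoders which score groups of $t$ users, at a cost of about $n^t$ scores. How large must $t$ be for the decoder to see a Class-D collusion, and what rate does each value of $t$ give?

Our first goal is to answer this for binary codes. The critical group size at bias $p\le1/2$ is asymptotically $2cp$ (Prop. 1), and the capacity is $(\Theta(t/c))^c$ (Prop. 2). For fixed $t$, it is $((v_t+o(1))/c)^c$ for a constant $v_t$ that we identify (Prop. 3). The plots of [5] suggested that the Class-D rate of the simple decoder decreases exponentially. In fact it is at most $((1+o(1))/c)^c$, and a merely exponential decrease requires groups of size proportional to $c$.

Our second goal is to treat alphabets of size proportional to $c$, where the joint capacity is of order $1/c$ even without any secret. Except at a discrete set of ratios $c/q$, we find the group size from which the capacity is polynomial in $1/c$. From that size on, we find the capacity up to a constant factor (Prop. 4).

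Three lines of work are close to ours.

- Meerwald and Furon [6] use groups of intermediate size, and the same rate functional, in a practical decoder for a secret time-sharing sequence. Against Class-D, we know of no earlier result for $1<t<c$.
- Benjamini, Gurel-Gurevich and Peled [7, Th. 27] study $t$-wise independent laws on $c$ bits of bias $p\le 1/2$ which avoid the all-zero word (after exchanging the two symbols). For odd $t$ they show that $c\ge(t+1)/(2p)$ is necessary, which is essentially the positive half of our Prop. 1. They construct such laws with $c=O((t/p)\ln(1/p))$ when $1/p$ is a prime power. An attack needs more, namely two such laws, avoiding opposite words, whose mixture is the product law. We obtain it without the logarithmic loss.
- The constants $v_t$ come from a model problem of Selberg [8], pursued by Brady [9]. To our knowledge, the estimate $v_t\sim t/2$ and the appearance of a cube-root correction are due to Brady. We claim no novelty about these constants, and we prove the properties that we use.

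Sec. II sets up the model. Sec. III deals with binary codes and Sec. IV with larger alphabets. The longer proofs are in the appendices.

## II. Model

### A. Notation

Information is measured in nats. The binary entropy is $h_b$, and $D$ is the Kullback–Leibler divergence. $\Pi_t$ is the space of real polynomials of degree at most $t$. For $F\in\Pi_t$, $\|F\|$ is the sum of the absolute values of the coefficients, and $F^-=\max(-F,0)$. $N_\lambda$ is a Poisson variable with mean $\lambda$.

The variational bound $D(\mu\|\nu)\ge \mathbb E_\mu[\epsilon f]-\ln\mathbb E_\nu[e^{\epsilon f}]$, together with $e^x\le1+x+x^2$ on $[-1,1]$, gives

$$D(\mu\|\nu)\ge\epsilon\,\mathbb E_\mu f-\epsilon\,\mathbb E_\nu f-\epsilon^2\,\mathbb E_\nu f^2\qquad\text{if }|\epsilon f|\le1. \tag{1}$$

### B. Code and collusion process

We use the model of [5]. At each index a bias $P$ is drawn from a distribution chosen by the designer. Given $P=p$, the users receive independent Bernoulli$(p)$ symbols. The indices are independent, so we describe only one.

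The $c\ge2$ colluders hold $X_1,\dots,X_c$, with sum $\Sigma$. Their attack is memoryless and invariant under permutations of the colluders. It is thus a vector $\boldsymbol\theta\in[0,1]^{c+1}$, where $\theta_\sigma=\Pr[Y=1|\Sigma=\sigma]$ and $Y$ is the pirated symbol. The marking assumption imposes $\theta_0=0$ and $\theta_c=1$. Class-D colluders choose $\boldsymbol\theta$ as a function of $p$.

### C. Decoding families

A decoder of *order* $t$, with $1\le t\le c$, scores groups of $t$ users. Following [2], [5], [6], we define its rate at bias $p$ and its capacity by

$$r_t^D(c,p)=\min_{\boldsymbol\theta}\frac1t I(Y;X_1,\dots,X_t|P=p),\qquad C_t^D(c)=\sup_p r_t^D(c,p).$$

A time-sharing distribution has rate $\mathbb E_P[r_t^D(c,P)]$, so $C^D_t(c)$ is also the supremum over these distributions. The orders $1$ and $c$ are the simple and joint decoders. All our results are statements about these mutual informations.

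A null rate has a direct meaning. If the colluders cancel the rate at every index, then any score of a group of $t$ users has the same law whether or not the group contains colluders.

Exchanging the symbols shows that $r_t^D(c,p)=r_t^D(c,1-p)$, so we take $0<p\le1/2$.

Let $S=X_1+\dots+X_t$. To a function $f$ on $\{0,\dots,t\}$ we associate

$$F(\sigma)=\mathbb E[f(S)|\Sigma=\sigma]. \tag{2}$$

The conditional law is hypergeometric, and it is the same for every exchangeable law of the symbols. This map sends $\binom sj/\binom tj$ to $\binom\sigma j/\binom cj$, so it is a bijection onto $\Pi_t$. We have $\mathbb Ef(S)=\mathbb EF(\Sigma)$ and $\mathbb E[Yf(S)]=\mathbb E[\theta_\Sigma F(\Sigma)]$.

By exchangeability, $Y$ is independent of $(X_1,\dots,X_t)$ if and only if it is independent of $S$. Hence $\boldsymbol\theta$ cancels the rate if and only if

$$\mathbb E[\theta_\Sigma F(\Sigma)]=\mathbb E[\theta_\Sigma]\,\mathbb E[F(\Sigma)]\qquad\text{for all }F\in\Pi_t. \tag{3}$$

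Finally, summing $f(x_1+\dots+x_t)z^{x_1+\dots+x_c}$ over $\{0,1\}^c$ in two ways gives

$$\sum_{\sigma=0}^c\binom c\sigma F(\sigma)z^\sigma=(1+z)^{c-t}\sum_{s=0}^t\binom ts f(s)z^s. \tag{4}$$

### D. Sifting limits

Let $\mathcal K_t$ be the cone of polynomials of $\Pi_t$ which are nonnegative on $\{1,2,\dots\}$. Set $v_0=0$ and, for $t\ge1$,

$$v_t=\sup\{\lambda>0:\ \mathbb EF(N_\lambda)<0\text{ for some }F\in\mathcal K_t\}.$$

Such a polynomial certifies that a count whose first $t$ moments are those of $N_\lambda$ must sometimes be zero. This matters here because the number of colluders holding the pirated symbol is never zero.

**Lemma 1.**

(a) If $F\in\mathcal K_t$ is nonzero and $\mathbb EF(N_\lambda)\le0$, then $\mathbb EF(N_{\lambda'})<0$ for all $0<\lambda'<\lambda$.

(b) We have $v_{2d}=v_{2d-1}$ for $d\ge1$, $v_1=1$ and $v_3=2$.

*Proof:* See Appendix B-A. ∎

## III. Binary codes

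### A. Where the rate can be cancelled

**Proposition 1.** Let $0<p\le1/2$ and $1\le t\le c$.

(a) If $t<2cp-6(cp)^{1/3}$, then $r_t^D(c,p)=0$.

(b) If $t\ge2\lceil cp\rceil-1$, then $r_t^D(c,p)>0$.

*Proof:* See Appendix A-B. ∎

In case (a), a worst case attack is any solution of (3) in the polytope of attacks. These equations are linear in $\boldsymbol\theta$, so the attack can be found by linear programming. The proof that a solution exists rests on two lemmas.

**Lemma 2.** If $r_t^D(c,p)>0$, there is $F\in\Pi_t$ such that

$$\mathbb EF(\Sigma)=0\qquad\text{and}\qquad\mathbb E[F^-(\Sigma);\,\Sigma\ge1]<p^cF(c).$$

*Proof:* The solutions of (3) in $\mathbb R^{c+1}$ form the subspace on which the linear forms $\boldsymbol\theta\mapsto\mathbb E[\theta_\Sigma F(\Sigma)]$ vanish, for $F\in\Pi_t$ with $\mathbb EF(\Sigma)=0$. This subspace misses the compact convex set of attacks. By separation, one of these forms is positive on every attack. Its minimum over the attacks is $p^cF(c)-\mathbb E[F^-(\Sigma);0<\Sigma<c]$. In particular $F(c)>0$, so $F^-(c)=0$. ∎

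**Lemma 3.** Let $0<p\le1/2$, $u=p/(1-p)$ and $t\le c$. If $F\in\Pi_t$ satisfies

$$|F(0)|>\sum_{\sigma=1}^c\binom c\sigma u^\sigma|F(\sigma)|, \tag{5}$$

then $t\ge2cp-4(cp)^{1/3}$.

*Proof:* See Appendix A-A. The idea is that the zeros of a polynomial with a dominant constant term cannot cluster in one direction, whereas (4) has a zero of multiplicity $c-t$. Arguments of this kind go back to Obrechkoff [10] and to Erdős and Turán [11]. ∎

### B. Capacity for any order

Let $w_t$ be the positive root of $2w-6w^{1/3}=t$, so that $w_t=t/2+O(t^{1/3})$. Define

$$\eta_{c,t}=\sup\{p\le1/2:\ r_t^D(c,p)>0\}.$$

For $t=1$ and $c\ge3$ this is the $\eta_c$ of [5]. By Prop. 1,

$$\min\{\lceil t/2\rceil,\,c/2\}\le c\,\eta_{c,t}\le w_t. \tag{6}$$

The attack which outputs 0 whenever it can gives $Y$ the entropy $h_b(p^c)$. Since $h_b(x)\le x(1+\ln(1/x))$ and $\eta_{c,t}\ge1/c$, we get

$$C_t^D(c)\le h_b(\eta_{c,t}^{\,c})\le(1+c\ln c)\,\eta_{c,t}^{\,c}. \tag{7}$$

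For the lower bound, define the continuous function

$$\psi(\tau)=\left(\frac{(1-\tau)^2}{1-\tau/2}\right)^{1-\tau}\quad\text{on }[0,1],\qquad\psi(0)=\psi(1)=1.$$

**Proposition 2.** Let $1\le t<c$ and $\tau=2\lceil t/2\rceil/c$. Then $\psi(\tau)\ge1/2$ and

$$\frac1{175c^5}\left(\frac{\tau\,\psi(\tau)}2\right)^c\le C_t^D(c)\le(1+c\ln c)\left(\frac{w_t}c\right)^c.$$

Hence $C_t^D(c)^{1/c}=\Theta(t/c)$, with absolute constants. If $t\to\infty$ and $t/c$ tends to $0$ or to $1$, then $C_t^D(c)^{1/c}\sim t/(2c)$.

*Proof:* The upper bound follows from (6) and (7). The lower bound and the bound on $\psi$ are proved in Appendix A-C. The last two statements follow by taking $c$-th roots. ∎

The remaining order $t=c$ is covered by the joint capacity of [5], whose $c$-th root tends to $1/2$.

### C. Capacity for a fixed order

When $t$ is fixed, the useful biases are of order $1/c$ and $\Sigma$ is nearly Poisson. The next two lemmas describe the two sides of the sifting limit. They are also the tools for Sec. IV.

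**Lemma 4.** Fix $k\ge1$ and $0<\lambda<v_k$, and let $p=p(c)$ satisfy $cp\to\lambda$. There is $\kappa>0$ such that the following holds for all large $c$. If $\mu$ is an exchangeable law on $\{0,1\}^c$ with $\mu(0,\dots,0)=0$, its marginal $\mu_t$ on $t$ coordinates satisfies

$$D\big(\mu_t\,\|\,\mathrm{Bernoulli}(p)^{\otimes t}\big)\ge\kappa\,(t/c)^k\qquad\text{for all }k\le t\le c.$$

*Proof:* See Appendix B-B. ∎

**Lemma 5.** Fix $t\ge0$ and a compact interval $\Lambda\subset(v_t,\infty)$. There are $\gamma_0>0$ and $\gamma\in(0,1/2]$ such that the following holds for all large $c$ and all $p$ with $cp\in\Lambda$.

(a) Every $F\in\Pi_t$ with $\mathbb EF(\Sigma)\le0$ satisfies $\mathbb E[F^-(\Sigma);\Sigma\ge1]\ge\gamma_0\|F\|$.

(b) There is a function $h_{c,p}:\{0,\dots,c\}\to[0,1/2]$ such that $h_{c,p}(0)=0$ and $\mathbb E[h_{c,p}(\Sigma)|X_1,\dots,X_t]=\gamma$.

*Proof:* See Appendix B-C. ∎

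**Proposition 3.** For fixed $t\ge1$,

$$\lim_{c\to\infty}c\,\eta_{c,t}=\lim_{c\to\infty}c\,C_t^D(c)^{1/c}=v_t,\qquad\text{and}\qquad\lceil t/2\rceil\le v_t\le w_t.$$

*Proof:* Let $0<\lambda<v_t$ and $p=\lambda/c$. Under any attack, $\Pr[Y=1]\ge p^c$, and the law of the symbols given $Y=1$ satisfies the assumptions of Lemma 4. Hence $r_t^D(c,p)\ge p^c\,\Omega(c^{-t})$. Both lower limits are therefore at least $v_t$, and (6) gives $v_t\le w_t$.

Now let $\lambda>v_t$, and suppose that $r_t^D(c,p)>0$ with $cp\in[\lambda,\lambda+w_t]$. Lemmas 2 and 5(a) give a nonzero $F$ with

$$\gamma_0\|F\|<p^cF(c)\le p^cc^t\|F\|.$$

This is impossible for large $c$. With (6), we get $c\eta_{c,t}\le\lambda$ for large $c$. By (7), both upper limits are at most $v_t$. The bound $v_t\ge\lceil t/2\rceil$ now follows from (6). ∎

The simple decoder and the pair decoder thus both have capacity $((1+o(1))/c)^c$. Triples raise it to $((2+o(1))/c)^c$.

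## IV. Larger alphabets

### A. Capacity

Let the alphabet have $q$ symbols. The time-sharing variable is now a probability vector $\mathbf p$, known to the colluders, and the symbols are independent with law $\mathbf p$. The uniform vector gives random codes of the type used by Chor, Fiat and Naor [12].

An attack is a permutation invariant channel with $Y\in\{X_1,\dots,X_c\}$, which is the narrow-sense marking assumption. We set

$$C_t^D(c,q)=\sup_{\mathbf p}\ \min_{\text{attacks}}\ \frac1tI(Y;X_1,\dots,X_t|\mathbf P=\mathbf p).$$

**Proposition 4.** Let $c\to\infty$ with $c/q\to\ell\in(0,\infty)$, and assume that $\ell\notin\{v_1,v_2,\dots\}$. Let $k$ be the integer such that $v_{k-1}<\ell<v_k$. Then

$$C_t^D(c,q)=\begin{cases}e^{-\Theta(c)}&\text{if }1\le t<k,\\[2pt] \Theta\big(t^{k-1}/c^k\big)&\text{if }k\le t\le c,\end{cases}$$

where the implied constants depend only on $\ell$.

*Proof:* See Appendix C. ∎

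The critical order $k$ is odd by Lemma 1. By Prop. 3, it satisfies $2\ell-6\ell^{1/3}<k<2\ell+1$. Table I shows the first cases.

**Table I.** Order of magnitude of $C_t^D(c,q)$ when $c/q\to\ell$.

| | $t=1,2$ | $t=3,4$ | $t=5,6$ | $t=c$ |
|---|---|---|---|---|
| $0<\ell<1$ | $c^{-1}$ | $c^{-1}$ | $c^{-1}$ | $c^{-1}$ |
| $1<\ell<2$ | $e^{-\Theta(c)}$ | $c^{-3}$ | $c^{-3}$ | $c^{-1}$ |
| $2<\ell<3$ | $e^{-\Theta(c)}$ | $e^{-\Theta(c)}$ | $c^{-5}$ | $c^{-1}$ |

For $\ell>1$, reaching a constant fraction of the joint capacity requires groups of size proportional to $c$. Moreover, every decoder of fixed order then does worse, for large $c$, than the simple decoder of a *binary* Tardos code with a secret sequence.

### B. The attack

One attack gives the upper bounds of Prop. 4 for all $t$ at once. Choose $\lambda\in(v_{k-1},\ell)$, and then $\xi\in(0,1/2]$ such that

$$\Lambda=[(1-\xi)\lambda,(1+\xi)\lambda]\subset(v_{k-1},\infty).$$

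Let $\gamma$ and the functions $h$ be given by Lemma 5 for the order $k-1$. Put $\delta=(1-\lambda/\ell)/2$ and $M=\lfloor\delta c/\lambda\rfloor$.

Each colluder draws a private uniform $U_j\in[0,1]$, and we write $W_j=(X_j,U_j)$. A *cell* is a set $\{y\}\times(\text{interval})$ to which $W_j$ belongs with probability exactly $\lambda/c$. The symbol $y$ contains $\lfloor cp_y/\lambda\rfloor$ disjoint cells. For large $c$ and every $\mathbf p$,

$$\sum_y\lfloor cp_y/\lambda\rfloor\ge c/\lambda-q\ge M.$$

The colluders fix $M$ disjoint cells, and we call $y_i$ the symbol of cell $i$. These cells have total probability at most $\delta<1/2$. For $i=1,\dots,M$, the colluders proceed as follows.

1. Let $c_i$ be the number of colluders outside cells $1,\dots,i-1$, and $\Sigma_i$ the number inside cell $i$. Put $\pi_i=\lambda/(c-(i-1)\lambda)$.
2. Call step $i$ *regular* if $c_i\pi_i\in\Lambda$. Set $B_i=h_{c_i,\pi_i}(\Sigma_i)$ if it is regular, and $B_i=\gamma$ otherwise.
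3. Toss a fresh coin with probability of success $B_i$.

Let $J$ be the first success, with $J=M+1$ if there is none. If $J\le M$ and step $J$ is regular, the colluders output $y_J$. They do hold this symbol, because $h(0)=0$ forces $\Sigma_J\ge1$. In all other cases they output the symbol of a uniformly chosen colluder.

## V. Conclusion

It was shown in [5] that the secrecy of the time-sharing sequence protects the rate of a binary code. It also protects the decoder from having to examine large groups. Once the sequence is disclosed, a symbol held by $\lambda$ colluders on average can be output without being noticed by groups of up to about $2\lambda$ users. For binary codes this leads to the capacity $(\Theta(t/c))^c$. For alphabets of size proportional to $c$ it leads to a sequence of sharp thresholds. At each of them, the smallest useful order and the exponent of the capacity for fixed orders increase together.

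Some points remain open. When $t/c$ tends to a limit in $(0,1)$, Prop. 2 gives the base of the exponential only within a factor 2. Prop. 1 leaves a window of width $O((cp)^{1/3}+1)$, and Prop. 4 does not cover the ratios $\ell=v_k$. Finally, our bounds concern codes with independent symbols and the information carried by one group. They do not bound the running time of arbitrary accusation algorithms.

## Appendix A. Proofs about binary codes

### A. Proof of Lemma 3

The claim is trivial if $cp<1$ or $t=c$, so we exclude these cases. Put

$$H(z)=\frac1{F(0)}\sum_{\sigma=0}^c\binom c\sigma F(\sigma)(-uz)^\sigma.$$

By (5), $|H-1|<1$ on the closed unit disc. Hence $H(z)=\prod_{j=1}^c(1-\zeta_jz)$ with $|\zeta_j|<1$, where some $\zeta_j$ may be zero. By (4), at least $c-t$ of the $\zeta_j$ equal $u$. In particular $u<1$, and $y:=1-2p=(1-u)/(1+u)$ is positive.

The principal argument $A(\phi)$ of $H(e^{i\phi})$ is smooth and lies in $(-\pi/2,\pi/2)$. Logarithmic differentiation gives

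$$c-2A'(\phi)=\sum_{j=1}^c\frac{1-|\zeta_j|^2}{|1-\zeta_je^{i\phi}|^2}\ge(c-t)\,\frac{1-u^2}{|1-ue^{i\phi}|^2}.$$

Let $0<\beta\le1$ and $\alpha=\arctan(y\tan\beta)$. The integral of the last fraction over $[-2\alpha,2\alpha]$ is $4\arctan(y^{-1}\tan\alpha)=4\beta$. Integrating the inequality over this interval therefore yields

$$(c-t)\beta\le c\alpha+\pi/2. \tag{8}$$

Since $y(1-y^2)\le4p$, we have

$$\alpha-y\beta=\int_0^\beta\frac{y(1-y^2)\sin^2x}{\cos^2x+y^2\sin^2x}\,dx\le4p(\tan\beta-\beta)\le4p(\tan1-1)\beta^3\le2.23\,p\beta^3.$$

Inserting this in (8) gives

$$t\ge2cp-2.23\,cp\,\beta^2-\frac\pi{2\beta}.$$

The choice $\beta=(cp)^{-1/3}$ proves the lemma, because $2.23+\pi/2<4$. ∎

### B. Proof of Prop. 1

*Part (a).* The assumption cannot hold for $c=2$, so $c\ge3$. Suppose that $r_t^D(c,p)>0$. Take $F$ from Lemma 2, and put $g_\sigma=\Pr[\Sigma=\sigma]F(\sigma)$. The $g_\sigma$ sum to zero, so

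$$\sum_{0<\sigma<c}|g_\sigma|=2\sum_{0<\sigma<c}g_\sigma^--g_0-g_c<g_c-g_0\le|g_0|+|g_c|.$$

We now separate the two endpoints. Let $\rho=1-\frac32c^{-2/3}$. Since $x^2e^{-x}\le3/4$ for $x\ge0$, we have $\rho^{c-1}\le e^{-c^{1/3}}\le(1-\rho)/2$. By convexity, $\rho^\sigma+\rho^{c-\sigma}\le\rho+\rho^{c-1}$ for $0<\sigma<c$. Hence

$$\sum_{\sigma=1}^{c}|g_\sigma|\rho^\sigma+\sum_{\sigma=1}^{c}|g_{c-\sigma}|\rho^{\sigma}<(\rho+2\rho^{c-1})(|g_0|+|g_c|)\le|g_0|+|g_c|.$$

So the first sum is less than $|g_0|$, or the second is less than $|g_c|$.

Let $u=p/(1-p)\le1$. In the first case, $F$ satisfies (5) with $\rho u$ in place of $u$. In the second case, $F(c-\cdot)$ satisfies it with $\rho/u$, and hence also with $\rho u$.

Define $p'$ by $p'/(1-p')=\rho u$, so that $\rho p\le p'\le p$. Lemma 3 applied to $p'$ gives

$$t\ge2cp\rho-4(cp)^{1/3}=2cp-(3p^{2/3}+4)(cp)^{1/3}\ge2cp-6(cp)^{1/3}.$$

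This contradicts the assumption.

*Part (b).* We use the binomial form of Selberg's lower bound sieve [8]. For an integer $1\le d<c$, put $p_0=d/c$ and $u_0=p_0/(1-p_0)$. The Krawtchouk polynomial

$$K(x)=\sum_{j=0}^d\binom dj\frac{\binom xj}{\binom cj}\left(-\frac1{p_0}\right)^j$$

is orthogonal to $\Pi_{d-1}$ under the binomial law with parameters $(c,p_0)$ [13, §2.82]. It satisfies $K(0)=1$, $K(1)=0$ and $K(c)=(-u_0)^{-d}$.

Thus $F(x)=K(x)^2/(x-1)$ is a polynomial of degree $2d-1$, nonnegative for $x\ge1$. Its mean at bias $p_0$ is zero by orthogonality. In summary,

$$F(0)=-1,\qquad F(c)=\frac{u_0^{-2d}}{c-1},\qquad\sum_{\sigma=1}^c\binom c\sigma u_0^\sigma F(\sigma)=1. \tag{9}$$

At any bias $p\le p_0$, and for any attack, it follows that

$$\mathbb EF(\Sigma)\le-(1-p)^c\,(1-u/u_0)\le0,\qquad\mathbb E[\theta_\Sigma F(\Sigma)]\ge p^cF(c)>0. \tag{10}$$

Take $d=\lceil cp\rceil$. Then $F\in\Pi_t$, and (10) shows that no attack satisfies (3). ∎

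### C. Proof of Prop. 2

Let $d=\lceil t/2\rceil$ and $t'=2d-1\le t$. Then $p_0=d/c=\tau/2\le1/2$. Let $F$ be as in (9), and let $f$ correspond to $F$ through (2) for groups of size $t'$. Here $S=X_1+\dots+X_{t'}$. Put $\rho=1-1/c$, and choose the bias $p$ such that $u=\rho u_0$.

By (9), the polynomial $\sum_\sigma\binom c\sigma F(\sigma)(uz)^\sigma$ has modulus at most 2 on $|z|=1$. Identity (4) and Parseval's formula then give

$$\sum_{s=0}^{t'}\left(\binom{t'}su^sf(s)\right)^2\le Q^2,\qquad Q:=2(1-u)^{-(c-t')}.$$

As $\binom{t'}su^s\ge u^{t'}$, we obtain

$$\max|f|\le Qu^{-t'},\qquad\mathbb Ef(S)^2\le(1-p)^{t'}u^{-t'}Q^2.$$

By (10), we also have $\mathbb Ef(S)\le-(1-p)^c/c$.

Let $\epsilon=(1-p)^{c-t'}u^{t'}/(cQ^2)$. Then $|\epsilon f|\le1$ and $\mathbb Ef+\epsilon\,\mathbb Ef^2\le0$. Apply (1) to the law of $S$ given $Y=1$, and multiply by $\Pr[Y=1]$. For every attack this gives

$$I(Y;S)\ge\epsilon\,\mathbb E[Yf(S)]\ge\epsilon\,p^cF(c)=\frac{p^c\rho^{t'}}{4c(c-1)u_0}\left(\frac{(1-2p)^2}{1-p}\right)^{c-t'}.$$

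We have $u_0\le1$, $\rho^{t'}\ge1/e$ and $p^c\ge(\rho p_0)^c\ge p_0^c/4$.

The last bracket is a decreasing function of $p$, so it is at least its value at $p_0$. It is also at least $1/(4c^2)$, because $1-2p=(1-u)/(1+u)\ge1/(2c)$. Since $c-t'=c(1-\tau)+1$, these two bounds give

$$I(Y;X_1,\dots,X_t)\ge I(Y;S)\ge\frac{(p_0\,\psi(\tau))^c}{64e\,c^4}.$$

Dividing by $t\le c$ proves the lower bound, as $64e<175$.

It remains to bound $\psi$. Put $x=1-\tau$ and $a=\sqrt{(1+x)/2}$. Then $-\ln\psi=2x\ln(a/x)\le2a/e$, which is less than $\ln2$ for $x\le3/4$. For $x\ge3/4$, we have $\psi\ge x^{2x}\ge9/16$. ∎

## Appendix B. Proofs about the sifting limits

### A. Proof of Lemma 1

Part (a) holds because $e^\lambda\,\mathbb EF(N_\lambda)=F(0)+\sum_{\sigma\ge1}F(\sigma)\lambda^\sigma/\sigma!$ is strictly increasing in $\lambda$.

For (b), note that $\mathcal K_t$ is a closed cone containing no line. Each of its elements is thus a finite sum of elements of extreme rays, and only these need be considered in the definition of $v_t$.

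Let $F$ span an extreme ray, and let $G=\prod(x-a)$, the product being over the distinct positive integer roots of $F$. The ratio $G/F$ is bounded on the other positive integers. So $F\pm\epsilon G\in\mathcal K_t$ for small $\epsilon$, and $F$ is a positive multiple of $G$. If its degree is even, then $F(0)>0$ and its mean is positive. Hence $v_{2d}=v_{2d-1}$.

In degree 1, nonnegativity forces $G=x-1$, so $v_1=1$. In degree 3, it forces $G=(x-1)(x-a)(x-a-1)$ with an integer $a\ge2$. Then $\mathbb EG(N_2)=(a-3)(a-4)\ge0$, with equality for $a=3$. By part (a), $v_3=2$. ∎

### B. Proof of Lemma 4

By Lemma 1(a), some $F=\sum_{j\le k}a_j\binom xj$ in $\mathcal K_k$ has $\mathbb EF(N_\lambda)<0$. It is not constant. Lowering $k$ only strengthens the claim, so we may assume that its degree is $k$. Then $a_k>0$.

The binomial moments converge to the Poisson moments. So there is $\delta_0>0$ such that $\mathbb EF(\Sigma)\le-\delta_0$ for large $c$. Expectations without a subscript refer to the product law, and the constants below depend only on $F$ and $\lambda$.

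In this proof, $\tau=t/c$. The divergence is nondecreasing in $t$, so it suffices to treat $\tau\le\tau_0$ for a small constant $\tau_0$. The function corresponding to $F$ through (2) is

$$f(s)=\sum_{j=0}^ka_j\nu_j\binom sj,\qquad\nu_j=\binom cj\Big/\binom tj.$$

For $j<k\le t$ we have $t-j\ge t/k$, and hence $1/\tau\le\nu_{j+1}/\nu_j\le k/\tau$. Also $\binom sj\le\binom kj\binom sk$ for $j\le k\le s$. If $\tau_0$ is small enough, the top term therefore dominates for $s\ge k$, and

$$f(s)\ge\tfrac12a_k\tau^{-k}\quad(s\ge k),\qquad|f(s)|\le A_0\,\tau^{-s}\quad(s<k). \tag{11}$$

The function $f$ is too large for (1), so we truncate it. Fix an integer $L$ such that $\omega=(L-k)/k^2$ is at least $\max(1,2kA_0/a_k)$. Put $\tilde f(s)=f(s)$ for $s\le L$, and $\tilde f(s)=0$ otherwise. We claim that

$$\mathbb E[\tilde f(S)|\Sigma=\sigma]\ge0\qquad\text{for }1\le\sigma\le c. \tag{12}$$

If $\sigma\le L$, then $S\le L$ and the left side equals $F(\sigma)\ge0$.

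If $\sigma>L$, put $b_s=\Pr[S=s|\Sigma=\sigma]$. Whenever $s<k$ and $b_s>0$,

$$\frac{b_{s+1}}{b_s}=\frac{(\sigma-s)(t-s)}{(s+1)(c-\sigma-t+s+1)}\ge\omega\tau.$$

Thus $b_s\le(\omega\tau)^{s-k}b_k$ for all $s<k$. By (11),

$$\sum_{s<k}|f(s)|\,b_s\le kA_0\,\omega^{-1}\tau^{-k}b_k\le f(k)\,b_k.$$

The terms with $s>k$ are nonnegative, so (12) holds.

Since $\mu$ is exchangeable and $\Sigma\ge1$ under $\mu$, (12) gives $\mathbb E_\mu\tilde f\ge0$. By (11), $\tilde f\le f$, so $\mathbb E\tilde f\le-\delta_0$.

Finally, $|\tilde f(s)|=O(\tau^{-\min(s,k)})$, and $\Pr[S=s]\le(tp)^s=O(\tau^s)$ for $s\le L$. Hence $\max|\tilde f|$ and $\mathbb E\tilde f^2$ are both at most $A_1\tau^{-k}$. Applying (1) with $\epsilon=\min(1,\delta_0/2)\,\tau^k/A_1$ shows that the divergence is at least $\epsilon\delta_0/2$. ∎

### C. Proof of Lemma 5

*Part (a).* Suppose the claim false. By compactness, there is a sequence with $c\to\infty$, $cp\to\lambda\in\Lambda$ and $F_c\to F$ in $\Pi_t$, such that

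$$\|F_c\|=1,\qquad\mathbb EF_c(\Sigma)\le0,\qquad\mathbb E[F_c^-(\Sigma);\Sigma\ge1]\to0.$$

The point probabilities and the moments of $\Sigma$ converge to those of $N_\lambda$. Hence $F$ is a nonzero element of $\mathcal K_t$ with $\mathbb EF(N_\lambda)\le0$. This is absurd if $t=0$. If $t\ge1$, Lemma 1(a) gives $v_t\ge\lambda$, a contradiction.

*Part (b).* Let $A$ bound $\mathbb E\Sigma^j$ for $0\le j\le t$ and $cp\in\Lambda$. Put $\gamma=\min\{1/2,\gamma_0/(2A)\}$.

As $h$ ranges over the functions with values in $[0,1/2]$ and $h(0)=0$, the linear forms $F\mapsto\mathbb E[h(\Sigma)F(\Sigma)]$ on $\Pi_t$ range over a compact convex set. Suppose that the form $F\mapsto\gamma\,\mathbb EF(\Sigma)$ is outside this set. By separation, some $F$ satisfies

$$\gamma\,\mathbb EF(\Sigma)<\min_h\mathbb E[h(\Sigma)F(\Sigma)]=-\tfrac12\,\mathbb E[F^-(\Sigma);\Sigma\ge1].$$

Then $\mathbb EF(\Sigma)<0$, and part (a) gives $\frac12\gamma_0\|F\|<\gamma A\|F\|$. This contradicts the choice of $\gamma$.

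So some $h$ satisfies $\mathbb E[h(\Sigma)F(\Sigma)]=\gamma\,\mathbb EF(\Sigma)$ for all $F\in\Pi_t$. By (2), this means $\mathbb E[h(\Sigma)|S]=\gamma$. By exchangeability, it also means $\mathbb E[h(\Sigma)|X_1,\dots,X_t]=\gamma$. ∎

## Appendix C. Proof of Prop. 4

### A. Lower bounds

Fix any attack. Given $Y=y$, the indicators $\mathbf 1\{X_j=y\}$ are exchangeable and not all zero. Call their law $\mu^y$. By data processing,

$$I(Y;X_1,\dots,X_t)\ge\sum_y\Pr[Y=y]\;D\big(\mu_t^y\,\|\,\mathrm{Bernoulli}(p_y)^{\otimes t}\big). \tag{13}$$

For $t\ge k$, take $\mathbf p$ uniform. Then $cp_y\to\ell<v_k$. By Lemma 4, (13) is at least $\kappa(t/c)^k$. Dividing by $t$ gives the claim.

For $t<k$, we have $\ell>v_1=1$. Give probability $1/(2c)$ to each of $q-1$ symbols, and the remaining mass to the last one. With probability $((q-1)/(2c))^c=e^{-O(c)}$, no colluder holds the last symbol, and $Y$ must be one of the others. Lemma 4, with order 1 and $\lambda=1/2$, applies to each of these symbols. So (13) is at least $e^{-O(c)}$.

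### B. Upper bounds

We analyse the attack of Sec. IV-B. All the estimates are uniform in $\mathbf p$.

*Step 1: the steps are regular with high probability.* The variable $c_i$ is binomial with $c$ trials. Its mean is $\lambda/\pi_i\ge c/2$. At a regular step we thus have $c_i\ge(1-\xi)c/2\ge c/4$, so $h_{c_i,\pi_i}$ is defined for large $c$. By Hoeffding's inequality, each step is irregular with probability at most $2e^{-\xi^2c/2}$.

*Step 2: no $k-1$ colluders carry information about $J$.* Let $\mathcal G_i$ record which colluders lie in each of the cells $1,\dots,i$. It determines $B_1,\dots,B_i$ and $c_{i+1}$.

Condition on $\mathcal G_{i-1}$ and on $W_1,\dots,W_{k-1}$. Among the $c_i$ remaining colluders, at most $k-1$ have their membership in cell $i$ fixed. The others belong to it independently with probability $\pi_i$. Lemma 5(b) at a regular step, and the definition of $B_i$ at an irregular one, give

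$$\mathbb E[B_i\,|\,\mathcal G_{i-1},W_1,\dots,W_{k-1}]=\gamma\qquad(i\le M). \tag{14}$$

Put $B_{M+1}=1$ and

$$\varphi_i=\Pr[J=i|W_1,\dots,W_c]=B_i\prod_{j<i}(1-B_j).$$

Apply (14) to the factors in turn, starting from the last one. We find that $\mathbb E[\varphi_i|W_1,\dots,W_{k-1}]$ equals $\gamma(1-\gamma)^{i-1}$ for $i\le M$, and $(1-\gamma)^M$ for $i=M+1$. These values are constants, so

$$I(J;W_1,\dots,W_t)=0\qquad\text{for }t<k. \tag{15}$$

Since $(1-x)^2\le1-3x/2$ on $[0,1/2]$, the same conditioning gives $\mathbb E\varphi_i^2\le(1-3\gamma/2)^{i-1}$.

*Step 3: larger groups.* Each $\varphi_i$ is a symmetric function of the i.i.d. variables $W_1,\dots,W_c$. The Hoeffding decomposition [14] provides numbers $s_j\ge0$ such that, for every $t\le c$,

$$\operatorname{Var}\mathbb E[\varphi_i|W_1,\dots,W_t]=\sum_{j=1}^t\binom tj s_j.$$

By Step 2, $s_j=0$ for $j<k$. For $j\ge k$ we have $\binom tj\le(t/c)^k\binom cj$. Comparing with the case $t=c$, this variance is at most $(t/c)^k\,\mathbb E\varphi_i^2$.

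We bound the divergence by the $\chi^2$ divergence, and use $\mathbb E\varphi_i\ge\gamma(1-\gamma)^{i-1}$:

$$I(J;W_1,\dots,W_t)\le\left(\frac tc\right)^k\sum_{i=1}^{M+1}\frac{\mathbb E\varphi_i^2}{\mathbb E\varphi_i}\le\left(\frac tc\right)^k\frac1\gamma\sum_{i\ge0}\left(\frac{1-3\gamma/2}{1-\gamma}\right)^i\le\frac2{\gamma^2}\left(\frac tc\right)^k. \tag{16}$$

*Step 4: from $J$ to $Y$.* The output is $y_J$, except on an event of probability at most

$$(1-\gamma)^M+2Me^{-\xi^2c/2}=e^{-\Omega(c)}.$$

As $q=O(c)$, Fano's inequality gives $H(Y|J)=e^{-\Omega(c)}$. Therefore

$$I(Y;X_1,\dots,X_t)\le I(J;W_1,\dots,W_t)+e^{-\Omega(c)}.$$

By (15), this is $e^{-\Omega(c)}$ for $t<k$. By (16), it is $O((t/c)^k)$ for $k\le t\le c$. Dividing by $t$ completes the proof. ∎
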